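# Cascaded adaptive weights smoothing: an oracle inequality for every image

Claude

*Autonomous unpublished manuscript*

**Summary:** Adaptive weights smoothing (AWS) was designed to restore an image as well as if its homogeneous regions were known. We study a modification in which each step averages the previous estimates over a prescribed number of nearest points that pass the pairwise test. For independent sub-Gaussian errors of known scale, we bound its error by the biases of ideal weights computed from the true image. The bound holds for every image and every symmetric norm, and all steps use the same sample. It loses powers of $\log n$ if nearness is measured along a scan of the design, and $\exp\{O(\sqrt{\log n})\}$ if it is Euclidean. For Gaussian errors, the scan version is minimax up to a factor $(\log n)^8$ over a neighborhood of every image, obtained by flattening faint details and moving gray levels. The results are asymptotic in character and do not cover the unmodified algorithm.

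**Keywords:** adaptive smoothing; image restoration; oracle inequality; local minimax risk; nearest neighbors.

## 1 Introduction

A piecewise constant image would be easy to restore if its regions were known: one would average the observations within each. Polzehl and Spokoiny (2000) introduced AWS to imitate this oracle in any dimension, with no information on the number or shape of the regions. The method alternates between testing pairs of points for equal intensity and averaging over growing neighborhoods. Their theory covers a constant image, and regions whose contrast is already visible at the initial step. It leaves open how closely such an iteration can follow the oracle on a general image.

There are two difficulties. The weights depend on the noise that they average, and a wrong decision at one scale contaminates all later scales. Polzehl and Spokoiny (2006) base part of their theory on the assumption that weights and data are independent. Becker and Mathé (2013) replace this by a propagation condition and treat well separated regions; see Becker (2013) for what happens without separation. For one-step filters, Arias-Castro, Salmon and Willett (2012) make the comparison with a membership oracle, on cartoon images with jumps bounded from below.

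Oracle inequalities for arbitrary images are known for other methods. They refer to the best local window (Lepski, Mammen and Spokoiny, 1997), the best wavelet shrinkage (Donoho and Johnstone, 1994) or the best recursive partition (Donoho, 1997). Total variation and $\ell_0$ penalties have squared error bounds that grow with the total boundary length (Hütter and Rigollet, 2016; Fan and Guan, 2018); elementwise errors of the former in the plane are studied by Zhang (2026). None of these oracles pools the points of a region of arbitrary shape.

We answer the question for a modified AWS, assuming independent sub-Gaussian errors of known scale.

* Theorem 1 bounds the error, at every image and in every symmetric norm, by the biases of ideal weights. Shapes, contrasts and the number of regions are unrestricted. No sample splitting or propagation condition is used.
* Theorem 2 shows that, for Gaussian errors and the scan version, this bound is locally minimax up to logarithms at every image.
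* Corollaries 1 and 2 make the comparison with the oracle that knows the partition. Boundaries of contrast above $C\sigma(\log n)^{9/2}$ cost nothing. On a planar dyadic lattice, any image with $O(\sqrt n)$ jumps is restored with mean absolute error $O(\sigma n^{-1/2}(\log n)^8)$, whatever its contrasts. Ideal square windows and ideal Haar shrinkage can have error of order $\sigma n^{-1/3}$ on such images.

Several ingredients are old. The basic step is a sigma filter (Lee, 1983). Fattal, Agrawala and Rusinkiewicz (2007) apply such a filter to its own output with growing windows and shrinking tolerances. Padilla et al. (2018) reduce denoising on a graph to denoising along a chain. Lemma 1 adapts the cone argument of Stone (1977), and the image-by-image view of optimality follows Cai and Low (2015). As far as we know, the two theorems and the stability argument behind them are new.

Section 2 describes the procedure, Section 3 its properties, and Section 4 compares it with two classical oracles. Proofs are in the appendix.

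### 1.1 Model

Let $\mathcal X$ be a set of $n\ge2$ design points. We observe
$$Y(x)=f(x)+\varepsilon(x),\qquad x\in\mathcal X .$$
The errors are independent and satisfy $\mathbf E e^{a\varepsilon(x)}\le e^{a^2\sigma^2/2}$ for all real $a$. The number $\sigma$ is known, and the distributions are not. "Gaussian errors" means $\mathcal N(0,\sigma^2)$. The image $f$ is an arbitrary real function on $\mathcal X$.

A norm on $\mathbb R^{\mathcal X}$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the unnormalized $\ell_p$ norms, $1\le p\le\infty$, and the sum of the $j$ largest absolute values. We write $C,c$ for positive absolute constants, and $C_d,c_d$ for constants depending on the dimension only.

## 2 Cascaded adaptive weights smoothing

### 2.1 Preliminaries

Every point $x$ has a *list*, which is an ordering of $\mathcal X$ beginning with $x$. We consider two choices.

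**(S) Scan.** Fix any cyclic order of $\mathcal X$. The list of $x$ runs once around the cycle from $x$.

**(E) Euclidean.** Here $\mathcal X\subset\mathbb R^d$, and the list is ordered by distance from $x$, with ties broken in a fixed way.

For a function $v$, a tolerance $t>0$ and an integer $N$, define the window
$$V(x;v,t,N)=\{\text{the first $N$ points $y$ in the list of $x$ with } |v(y)-v(x)|\le t\}.$$
It is empty by definition if there are fewer than $N$ such points.

We change AWS in two ways. First, a neighborhood grows until it contains a prescribed number of *accepted* points. This replaces the variance estimate. Second, each step averages the previous estimates rather than the observations. A wrongly accepted point then deviates by at most the current tolerance, and the control step becomes unnecessary.

### 2.2 Parameters of the procedure

Put $\ell=\max(8,\lceil\log n\rceil)$. Partition $\mathbb R^d\setminus\{0\}$ into $\gamma_d$ cones of angular diameter less than $\pi/3$.

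* In case (S), let $L=\ell$, $q=16L^4$, $\Gamma=2$ and $\Gamma_0=1$.
* In case (E), let $L=8$ and $\Gamma=\Gamma_0=2\gamma_d$. Let $q$ be the least multiple of $8$ with $q\ge\max(16L^4,e^{\sqrt\ell})$.

In both cases set
$$K=\min\{k:2q^k>n\},\qquad \lambda=4L(\ell\,\Gamma_0^K)^{1/2},\qquad N_k=q^k,\qquad t_k=\lambda\sigma N_k^{-1/2}.$$
Then $K\le1+\ell/\log q$, and in particular $K+1\le\ell$.

### 2.3 The procedure

**Initialization:** Set $\widehat f_0=Y$.

**Adaptation:** For $k=1,\dots,K$, let $\widehat f_k(x)$ be the mean of $\widehat f_{k-1}$ over $V(x;\widehat f_{k-1},t_{k-1},N_k)$. If this window is empty, set $\widehat f_k(x)=\widehat f_{k-1}(x)$.

**Stopping:** Return $\widehat f=\widehat f_K$.

## 3 Properties and computational details

### 3.1 Comparison with ideal weights

Put
$$T_k=2Lt_{k-1},\qquad M_k=2N_k,\qquad \Lambda=8qL^2\lambda^2,\qquad\text{so that}\qquad M_kT_k^2=\Lambda\sigma^2 .$$
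An oracle who could carry out the tests on a noise-free image $g$ would use the *ideal window* $V(x;g,T_k,M_k)$. Define the *ideal bias*
$$b_k^g(x)=\frac1{M_k}\sum_{y\in V(x;g,T_k,M_k)}|g(y)-g(x)| ,$$
and set $b_k^g(x)=T_k$ if the ideal window is empty. Thus $0\le b_k^g\le T_k$, and $b_K^g\equiv T_K\le\sigma\sqrt{\Lambda/n}$.

**Theorem 1** *For all images $f$ and $g$, with probability at least $1-n^{-4}$, every symmetric norm satisfies*
$$\|\widehat f-f\|\le\Pi\Big(\|f-g\|+\sum_{k=1}^K\|b_k^g\|\Big).\tag{1}$$
*The same bound holds for $\mathbf E\|\widehat f-f\|$. In case (S), $\Pi=C\ell^2$ and $\Lambda=2048\,\ell^9$. In case (E), $\Pi$ and $\Lambda$ are at most $\exp(C_d\sqrt\ell)$.*

The reference image $g$ is arbitrary and is not used by the procedure. Points whose level differs from $g(x)$ by more than $T_k$ are skipped by the ideal window, however they are arranged. The remaining points contribute to $b_k^g(x)$ in proportion to their number and contrast.

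### 3.2 Local minimaxity at every image

Consider case (S). An *elementary change* of $f$ is a function $e$ with $\sum_xe(x)^2\le128\Lambda\sigma^2$ that has one of two forms.

* **Flattening.** Let $P$ consist of the points on an arc of the scan at which $f$ lies in a given interval, and let $x_P$ be the first of them. Put $e=(f(x_P)-f)\mathbf 1_P$.
* **Regrading.** Put $e=\frac12(\tau-|f-a|)_+$ for some $a\in\mathbb R$ and $\tau>0$.

A flattening erases a faint detail by extending a level that is already present. A regrading moves gray levels without altering the regions. Let $\mathcal S(f)$ be the set of images $f+\sum_iw_ie_i$, where $w_i\in[0,1]$ and the $e_i$ are elementary changes with disjoint supports.

**Theorem 2** *Assume case (S) and Gaussian errors. For every image $f$ and every symmetric norm,*
$$\sup_{f'\in\mathcal S(f)}\mathbf E_{f'}\|\widehat f-f'\|\le C\ell^8\,\inf_{\widetilde f}\ \sup_{f'\in\mathcal S(f)}\mathbf E_{f'}\|\widetilde f-f'\| .$$
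*The infimum is over all estimators, including those constructed with knowledge of $f$ and of the norm.*

In particular, an estimator that improves on $\widehat f$ at $f$ by more than this factor loses the improvement on some flattened or regraded copy of $f$.

### 3.3 The case of many regions

Let $A(x)=\{y:g(y)=g(x)\}$. It need not be connected. Let $\nu(x,y)$ be the number of points of $A(x)$ that precede $y$ in the list of $x$, and put
$$\kappa(x)=\max\{|g(y)-g(x)|:\ \nu(x,y)\,|g(y)-g(x)|^2\le\Lambda\sigma^2\}.$$
This is the largest contrast that $x$ meets before its own region has supplied enough points to resolve it.

**Corollary 1** *In both cases, for all $f$, $g$ and every symmetric norm,*
$$\mathbf E\|\widehat f-f\|\le\Pi K\Big(\|f-g\|+\sqrt\Lambda\,\big\|\sigma|A(\cdot)|^{-1/2}\big\|+\|\kappa\|\Big).$$

The function $\sigma|A(\cdot)|^{-1/2}$ is the standard error of the oracle that knows the partition. If all contrasts exceed $\sigma\sqrt\Lambda$, then $\kappa\equiv0$ for every shape.

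For lower contrasts, Theorem 1 is more precise. Take $\mathcal X=\{1,\dots,m\}^d$ with $m$ a power of two and $d\ge2$. Number the points along a Hilbert curve, so that dyadic cubes are segments and consecutive points are lattice neighbors. The *closed Hilbert scan* visits the odd numbers upwards and then the even numbers downwards. A *jump* of an image is a pair of lattice neighbors with different values.

**Corollary 2** *Use the closed Hilbert scan. Let $A_1,\dots,A_J$ be any partition of the lattice into nonempty sets, and let $f=f_j$ on $A_j$. Suppose that the $f_j$ are images on the whole lattice with $s$ jumps in total and $\max f_j-\min f_j\le\alpha$, where $\alpha>0$. Suppose also that values of different $f_j$ differ by more than $\sigma\sqrt\Lambda$. Then, with $a=\min(\alpha,\sigma)$ and $1\le p<\infty$,*
$$\mathbf E\|\widehat f-f\|_p\le C_d\,\ell^8\Big(s\,\sigma^{2/d}a^{p-2/d}+\sigma^p\sum_{j=1}^J|A_j|^{1-p/2}\Big)^{1/p}.\tag{2}$$
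*Let $J=1$, let the errors be Gaussian, and suppose $2dh_0^{d-1}\le s\le n/h_0$, where $h_0=\lfloor(\sigma/a)^{2/d}\rfloor$. Then the minimax risk over images with at most $s$ jumps and range at most $\alpha$ is at least $c_d\ell^{-8}$ times the right side of (2).*

The boundaries of the $A_j$ do not enter (2), although they may contain of order $n$ jumps. For $J=1$ there is no separation assumption. With $d=2$ and $p=1$ we then obtain
$$n^{-1}\mathbf E\|\widehat f-f\|_1\le C\ell^8\sigma\,(s/n+n^{-1/2}).\tag{3}$$
For $s=O(\sqrt n)$ this is, up to logarithms, the accuracy of the mean of the whole sample. A squared error bound of order $\sigma^2s$, combined with the Cauchy–Schwarz inequality, gives only $\sigma n^{-1/4}$.

### 3.4 Computational issues

In case (S), one step takes $O(n\log n)$ operations. Process the points in increasing order of $\widehat f_{k-1}$, and keep the counts and sums of the currently accepted points in a binary tree indexed by scan position. The total is $O(n\log^2n)$.

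The parameters in Section 2.2 are chosen for the proofs. They are far too conservative for images of practical size, and we make no claim about numerical performance.

## 4 Comparison with alternative procedures

Let $\omega_j(x)$ be the maximum of $|f(y)-f(x)|$ over the first $j$ points in the list of $x$. If $M_k\le j$, then $b_k^f(x)\le\omega_j(x)$. Otherwise $b_k^f(x)\le T_k\le\sigma\sqrt{\Lambda/j}$. Hence
$$b_k^f(x)\le\min_{1\le j\le n}\max\{\omega_j(x),\ \sigma\sqrt{\Lambda/j}\}.$$
So Theorem 1 contains, up to its loss factors, the usual bound for local averaging with an ideal bandwidth. The improvement over classical oracles can be polynomial.

**Proposition 1** *Let $d=2$, $m=8^j$ with $j\ge1$, and let the errors be Gaussian. There is an image with two gray levels and at most $4\sqrt n$ jumps on which each of the following has mean absolute error at least $c\,\sigma n^{-1/3}$:*

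*(a) averaging over a centered square whose size is any function of $x$ and $f$;*

*(b) multiplying the empirical Haar coefficients by factors that are any functions of $f$.*

By (3), the procedure with the closed Hilbert scan has mean absolute error at most $C\ell^8\sigma n^{-1/2}$ on this image.

## 5 Conclusions

Iterated pairwise testing can follow ideal weights on every image, using a single sample. With a scan, the loss is a power of $\log n$, and for Gaussian errors the resulting risk is locally optimal in the sense of Theorem 2. Two questions remain open. One is whether the Euclidean version also loses only logarithms. The other is whether (1) has an analogue for the original AWS, which averages the raw observations at each step.

## Appendix: Proofs

Symmetric norms are monotone in the absolute values of the coordinates. A nonnegative matrix with row and column sums at most $1$ is dominated entrywise by a doubly stochastic matrix. By Birkhoff's theorem it is therefore a contraction in every symmetric norm.

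Let $\mathcal A[v,t,N]$ be the matrix with entries $N^{-1}\mathbf 1\{y\in V(x;v,t,N)\}$. Its row sums are at most $1$.

**Lemma 1** *The column sums of $\mathcal A[v,t,N]$ are at most $\Gamma$.*

**Proof.** Fix $y$. Split the points $x$ whose window contains $y$ into two classes, according to whether $v(x)\le v(y)$. Within a class, values differ by at most $t$.

In case (S), take the member $x$ of a class that lies farthest behind $y$. All members lie on the arc from $x$ to $y$, so they belong to the window of $x$. Each class thus has at most $N$ members.

In case (E), remove $y$ and split each class by the cone containing $x-y$. If $x$ is a member farthest from $y$, every other member $x'$ satisfies $|x-x'|<|x-y|$. So the class and $y$ lie in the window of $x$. The total is at most $1+2\gamma_d(N-1)\le\Gamma N$. □

The next lemma is what permits column sums $1$, rather than $2$, in case (S). Write $b_k=b_k^g$.

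**Lemma 2** *Let $N=N_k\le N'\le3N/2$, $T=T_k$ and $U=\mathcal A[g,T,N']$. There is a nonrandom nonnegative matrix $R$, with entries at most $1/N'$, row sums at most $1$ and column sums at most $\Gamma_0$, such that*
$$\sum_y|R(x,y)-U(x,y)|\le8b_k(x)/T$$
*whenever the ideal window $V=V(x;g,T,2N)$ is nonempty.*

**Proof.** In case (E) take $R=U$.

In case (S), for $\omega\in[0,1)$, classify the points by the value of $\lfloor g/T+\omega\rfloor$. Let $R^\omega(x,\cdot)$ be uniform on the first $N'$ points in the list of $x$ that belong to its class. Let it be zero if the class has fewer than $N'$ points. The order is cyclic, so the row and column sums of $R^\omega$ are at most $1$. Put $R=\int_0^1R^\omega d\omega$.

Let $r^\omega$ count the points of $V$ outside the class of $x$. A point $y\in V$ is counted for a set of $\omega$ of measure $|g(y)-g(x)|/T$. Hence $\int r^\omega d\omega=2Nb_k(x)/T$.

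All points of the class are within $T$ of $g(x)$. So if $r^\omega\le2N-N'$, the support of $R^\omega(x,\cdot)$ consists of the first $N'$ class points of $V$, and $\sum_y|R^\omega-U|(x,y)\le2r^\omega/N$. Otherwise $r^\omega>N/2$, and this sum is at most $2\le4r^\omega/N$. Integrate over $\omega$. □

**The reference noise.** Let $R_k$ and $R_k'$ be the matrices of Lemma 2 for $N'=N_k$ and $N'=N_k+N_k/L$. Define
$$z_0=\varepsilon,\qquad z_k=R_kz_{k-1}.$$
Each $z_k(x)$ is a combination of the errors with nonrandom nonnegative coefficients. These sum to at most $1$, and each is at most $\Gamma_0^K/N_k$. Therefore
$$\mathbf P(|z_k(x)|>t_k/L)\le2\exp\{-\lambda^2/(2L^2\Gamma_0^K)\}=2e^{-8\ell}.$$
By the union bound, the event
$$\Omega=\{|z_k(x)|\le t_k/L\ \text{ for all } x \text{ and } 0\le k\le K\}$$
has probability at least $1-n^{-4}$. On $\Omega$ the argument is deterministic. We follow the deviation from the reference and its truncation,
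$$\delta_k=\widehat f_k-g-z_k,\qquad u_k=\min(|\delta_k|,Lt_k).$$
Note that $\delta_0=f-g$.

**Lemma 3** *Let $\mathcal W_k=\mathcal A[\widehat f_{k-1},t_{k-1},N_k]$. On $\Omega$, pointwise,*
$$u_k\le\Big(1+\frac6L\Big)R_k'u_{k-1}+\frac1L\,(u_{k-1}+2\mathcal W_ku_{k-1})+12\,b_k .\tag{4}$$

**Proof.** Write $v,\delta,u,z,t$ for $\widehat f_{k-1},\delta_{k-1},u_{k-1},z_{k-1},t_{k-1}$. Fix $x$, and put $N=N_k$, $N'=N+N/L$, $T=2Lt$ and $b=b_k(x)$. Since $q\ge16L^4$,
$$u_k(x)\le Lt_k\le t/(4L).$$
This proves (4) if $u(x)>t/4$. It also proves (4) if the ideal window is empty, since then $b=T$. Assume that neither occurs.

Let $I\subset I'$ be the first $N$ and the first $N'$ points of the ideal window. Put
$$e(y)=u(y)+|g(y)-g(x)|,\qquad \bar e=\frac1{N'}\sum_{y\in I'}e(y).$$
Lemma 2 and the bound $u\le Lt=T/2$ give
$$\bar e\le R_k'u(x)+4b+2b .\tag{5}$$
So (4) also holds if $\bar e\ge t/(4L)$. Assume from now on that $\bar e<t/(4L)$.

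*The actual window.* Call $y$ accepted if $|v(y)-v(x)|\le t$. If $e(y)\le t/2$, then
$$|v(y)-v(x)|\le e(y)+u(x)+2t/L\le t .$$
The number $r$ of points of $I'$ that are not accepted therefore satisfies
$$r\le2N'\bar e/t\le N/L .\tag{6}$$
Thus $I'$ contains at least $N$ accepted points. The window $W=V(x;v,t,N)$ is nonempty and ends no later than $I'$. Split it into $W_1=W\cap I'$ and $W_2=W\setminus I'$. Every $y\in W_2$ has $|g(y)-g(x)|>T$.

For all $y\in W$ we have $|v(y)-g(x)|\le t+u(x)+t/L\le3t/2$. This has two consequences. For $y\in W_1$,
$$|v(y)-g(x)-z(y)|\le\min\{|\delta(y)|+|g(y)-g(x)|,\ 2t\}\le e(y).$$
For $y\in W_2$, we get $|\delta(y)|\ge T-2t\ge Lt$, so $u(y)=Lt$. Hence
$$t\,|W_2|\le N\,\mathcal W_ku(x)/L .\tag{7}$$

*Comparison of the noise sums.* The set $W_1$ is an initial segment of the accepted points of $I'$. If it extends beyond $I$, it contains all accepted points of $I$, and there are at least $N-r$ of these. In either case $|W_1\setminus I|\le r$. Since $|W_1|=N-|W_2|$, also $|I\setminus W_1|\le r+|W_2|$. Now write
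$$N\big(\widehat f_k(x)-g(x)\big)-\sum_Iz=\sum_{W_1}\big(v-g(x)-z\big)+\sum_{W_2}\big(v-g(x)\big)+\Big(\sum_{W_1}z-\sum_Iz\Big).$$
By (6), the absolute value of the right side is at most
$$N'\bar e+\tfrac32t|W_2|+(2r+|W_2|)\,t/L\le(1+4/L)N'\bar e+2t|W_2| .$$
Lemma 2 also gives $|N^{-1}\sum_Iz-z_k(x)|\le(8b/T)(t/L)\le b$. With (7), we obtain
$$|\delta_k(x)|\le(1+6/L)\,\bar e+\frac2L\,\mathcal W_ku(x)+b .$$
Insert (5) and use $L\ge8$. □

**Proof of Theorem 1.** Work on $\Omega$. By (4) and Lemma 1,
$$\|u_k\|\le\rho\|u_{k-1}\|+12\|b_k\|,\qquad \rho=(1+6/L)\Gamma_0+(1+2\Gamma)/L .$$
Hence, for all $k\le K$,
$$\|u_k\|\le\rho^K\Big(\|f-g\|+12\sum_{j=1}^K\|b_j\|\Big).\tag{8}$$

It remains to remove the truncation. By construction $|\widehat f_k-\widehat f_{k-1}|\le t_{k-1}$, so $|\widehat f-\widehat f_j|\le2t_j$ for every $j$. Fix $x$.

If $u_0(x)=Lt_0$, then $|\widehat f-f|(x)\le t_0/L+2t_0\le u_0(x)$.

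Otherwise $|f-g|(x)=u_0(x)$. Let $j$ be the last index with $u_j(x)<Lt_j$. If $j<K$, then $u_{j+1}(x)=Lt_j/\sqrt q$, and
$$|\widehat f-f|(x)\le u_0(x)+u_j(x)+3t_j=u_0(x)+u_j(x)+\frac{3\sqrt q}{L}\,u_{j+1}(x).$$
If $j=K$, the error is at most $u_0(x)+u_K(x)+t_K/L$, and $t_K\le T_K=b_K(x)$.

In all cases,
$$|\widehat f-f|\le b_K+\frac{4\sqrt q}{L}\sum_{k=0}^Ku_k .$$
With (8), this proves (1) for $\Pi=C(K+1)\rho^K\sqrt q/L$. In case (S), $\rho=1+11/L$ and $K\le1+L/11$, so $\rho^K\le11$ and $\Pi\le C\ell^2$. In case (E), $\rho\le3\Gamma$ and $K\le1+\sqrt\ell$, which gives the stated bounds for $\Pi$ and $\Lambda$.

Finally, $|\widehat f-f|\le\max|\varepsilon|+2\lambda\sigma$ always. By the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes at most $C\lambda\sigma n^{-2}\|\mathbf 1\|$ to the expected loss. This is at most $C\|b_K\|$, because $T_K\ge\lambda\sigma/\sqrt n$. □

**Lemma 4** *Let $A$ contain every $y$ with $|g(y)-g(x)|\le T_k$, and suppose $|A|\ge2M_k$. Let $B$ consist of the first $2M_k$ points of $A$ in the list of $x$. Then*
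$$b_k^g(x)\le\frac1{M_k}\sum_{y\in B}\min\{|g(y)-g(x)|,\ T_k\}.$$

**Proof.** If at least $M_k$ points of $B$ are within $T_k$ of $g(x)$, the ideal window is nonempty and lies in $B$. Otherwise the right side is at least $T_k$. □

The following is a form of Assouad's lemma.

**Lemma 5** *Let the errors be Gaussian. Let the functions $e_i$ have disjoint supports and satisfy $\sum_xe_i(x)^2\le\sigma^2$. On the images $f_w=f+\sum w_ie_i$, $w_i\in\{0,1\}$, every estimator has maximal risk at least $\frac14\|\sum e_i\|$.*

**Proof.** Draw $w$ uniformly. Given the other coordinates, the laws of $Y$ for $w_i=0$ and $w_i=1$ are at total variation distance at most $1/2$. Hence $\mathbf E|\widetilde f(x)-f_w(x)|\ge|e_i(x)|/4$ for all $i$ and $x$. Apply Jensen's inequality and the monotonicity of the norm. □

**Proof of Theorem 2.** Let $\eta$ be the supremum of $\|\sum e_i\|$ over all families of elementary changes of $f$ with disjoint supports. Lemma 5, applied to the functions $e_i/\sqrt{128\Lambda}$, shows that the minimax risk over $\mathcal S(f)$ is at least $\eta/(4\sqrt{128\Lambda})$. We claim that
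$$\|b_k^f\|\le112\,\eta\qquad\text{for all }k.\tag{9}$$
Every $f'\in\mathcal S(f)$ satisfies $\|f'-f\|\le\eta$. Given (9), Theorem 1 with reference image $f$ bounds the risk at $f'$ by $\Pi(1+112K)\eta$. The result follows since $\Pi K\sqrt\Lambda\le C\ell^8$.

To prove (9), write $b,T,M$ for $b_k^f,T_k,M_k$. We distribute the points $x$ among ten families of elementary changes.

*Points with an empty ideal window.* Among the values of $f$ at these points, choose a maximal set of centers with mutual distances greater than $T/2$. For a center $a$, the regrading $\frac12(T-|f-a|)_+$ is supported on fewer than $M$ points, so it is elementary. Taking every fourth center gives four families with disjoint supports.

Each point $x$ under consideration has $|f(x)-a|\le T/2$ for some center $a$. The corresponding regrading is at least $T/4=b(x)/4$ at $x$. These points therefore contribute at most $4\cdot4\eta=16\eta$ to $\|b\|$.

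*Points with a nonempty ideal window.* Take two partitions of the real line into half-open intervals of length $4T$, shifted against each other by $2T$. Each interval $[f(x)-T,f(x)+T]$ lies in a cell of one of them. For a cell, let $A$ be the set of points at which $f$ lies in it.

If $0<|A|<8M$, call $A$ a patch. If $|A|\ge8M$, cut $A$ in scan order into consecutive blocks of between $2M$ and $4M$ points, and call each union of two cyclically consecutive blocks a patch. The patches of one partition can be divided into three families of disjoint sets. This gives six families.

A patch $P$ has at most $8M$ points, and $f$ varies on it by at most $4T$. Its flattening $e_P$ is therefore elementary. Every $x$ under consideration lies in a patch $P$ with
$$b(x)\le\frac1M\sum_{y\in P}|f(y)-f(x)|\le8\Big(|e_P(x)|+\frac1{|P|}\sum_{y\in P}|e_P(y)|\Big).$$
The first inequality is immediate if $P=A$. Otherwise it follows from Lemma 4, with $P$ the union of the block of $x$ and the next block.

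Averaging over disjoint patches is a contraction. Each of the six families thus contributes at most $16\eta$. The total is $16\eta+96\eta$, which proves (9). □

**Proof of Corollary 1.** If the ideal window is empty, then $|A(x)|<M_k$, so $b_k^g(x)=T_k\le\sigma\sqrt{\Lambda/|A(x)|}$. Otherwise every $y$ in it has $\nu(x,y)\le M_k$ and $|g(y)-g(x)|\le T_k$. Since $M_kT_k^2=\Lambda\sigma^2$, this gives $b_k^g(x)\le\kappa(x)$. Apply Theorem 1. □

**Proof of Corollary 2.** Take $g=f$. Fix $k$ and $j$, and write $b,T,M$ for $b_k^f,T_k,M_k$. Let $f_j$ have $s_j$ jumps. If $|A_j|<2M$, then $b\le\sigma\sqrt{2\Lambda/|A_j|}$ on $A_j$, which accounts for the second term of (2).

Suppose $|A_j|\ge2M$. Since $T\le\sigma\sqrt\Lambda$, Lemma 4 applies with $A=A_j$. For $x\in A_j$ it gives
$$b(x)\le2\min(\alpha,T)\,\varphi(x),$$
where $\varphi(x)$ is the fraction of the first $2M$ points of $A_j$ from $x$ at which $f_j$ differs from $f_j(x)$.

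Let $h$ be the least power of two with $h^d\ge M$. For a lattice vector $i$ with $|i|_\infty\le2h$, join $x$ to $x+i$ by changing one coordinate after another. A given jump lies on at most $2dh$ of these paths. Hence at most $C_dh^{d+1}s_j$ pairs of points at sup-distance at most $2h$ have different values of $f_j$.

Choose independently a uniform point in each dyadic cube of side $h$. Let $\bar f_j$ be constant on that cube, equal to the value of $f_j$ at the chosen point. The pair count has two consequences.

* The expected number $D$ of points with $f_j\ne\bar f_j$ is at most $C_dhs_j$.
* The expected number $D'$ of changes of $\bar f_j$ along the scan is at most $C_dh^{1-d}s_j$. Here we use that consecutive cubes are adjacent and that the scan crosses each step of the curve twice.

If $f_j(y)\ne f_j(x)$, then $f_j\ne\bar f_j$ at $x$ or at $y$, or $\bar f_j$ changes between them. Each point of $A_j$ belongs to $2M$ of the sets defining $\varphi$, and each change is spanned by at most $2M$ of them. Therefore
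$$\sum_{x\in A_j}\varphi(x)\le2D+2MD'\le C_dhs_j .$$
Now use $\varphi\le1$, $h\le2(\Lambda\sigma^2/T^2)^{1/d}$, $p\ge2/d$ and $\min(\alpha,T)\le a\sqrt\Lambda$. We get
$$\sum_{x\in A_j}b(x)^p\le C_d\,(2\sqrt\Lambda)^p\,s_j\,\sigma^{2/d}a^{p-2/d}.$$
Summing over $j$ and applying Theorem 1 proves (2).

For the lower bound, choose $\min\{\lfloor s/(2dh_0^{d-1})\rfloor,\lfloor m/h_0\rfloor^d\}\ge c_dsh_0^{1-d}$ disjoint cubes of side $h_0$. Apply Lemma 5 to the zero image, with each $e_i$ equal to $a$ on one cube. All resulting images have at most $s$ jumps, and $h_0^da^2\le\sigma^2$. This gives the first term of (2). The single function $e\equiv\sigma/\sqrt n$ gives the second. □

**Proof of Proposition 1.** Put $r=2^j$ and $R=r^2=n^{1/3}$. Let $f=\sigma$ on the $r\times r$ square in the lower left corner of each dyadic cell of side $R$, and $f=0$ elsewhere. The number of jumps is at most $4r(m/R)^2=4\sqrt n$. We use that a normal variable with mean $\mu$ and standard deviation $\tau$ has absolute mean at least $\max(|\mu|,\tau\sqrt{2/\pi})$.

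(a) At least three quarters of the points have $f(x)=0$. Fix one of them. A square of radius less than $R$ contains at most $4R^2$ points, so the standard deviation of the average is at least $\sigma/(2R)$. Any larger square meets the lattice in a rectangle with both sides at least $R$. The bias is then at least $\sigma r^2/(4R^2)=\sigma/(4R)$.

(b) Each cell supports a Haar function $\psi$ with values $\pm1/R$ and $|\langle f,\psi\rangle|=\sigma r^2/R=\sigma$. With shrinkage factor $\theta$, the expected absolute error of this coefficient is at least $\sigma\max(|1-\theta|,|\theta|\sqrt{2/\pi})\ge0.4\sigma$. The sum of absolute errors over the cell is at least $R$ times the error of the coefficient. The mean error per point is thus at least $0.4\sigma/R$. □
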